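# Lower Bounds for Graph Augmentation by Branching Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Khuller and Thurimella increase the connectivity of a graph at no more than twice the optimal cost by computing a minimum weight branching, or several disjoint ones, in an auxiliary digraph. We ask whether a better auxiliary construction can give a better factor. A *branching circuit* is a network of gates that is fixed before the weights are known. Each gate computes the minimum weight of $j\le t$ disjoint branchings in some digraph, or of a base in some matroid, and later gates use this value as a weight.

For $1\le k\le n/2$ we give an $n$-vertex instance of increasing edge or vertex connectivity from $k$ to $k+1$ on which any such circuit needs size $2^{\Omega(\varepsilon^2n/t^2)}$ to approximate the optimal value within $2-\varepsilon$. For $k=1$ the graph can be a tree. For edge connectivity we give corresponding upper bounds. One branching attains the factor 2 for every $k$, and on trees, size $n^{O(1/\varepsilon+\varepsilon^2n)}$ with $t=1$ attains $2-\varepsilon$ for $\varepsilon\le 1/6$. The lower bound is unconditional, but it does not apply to algorithms that adapt their construction to the weights.

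## 1 Introduction

A standard way to make a network more reliable at low cost is to pass to a directed problem that can be solved exactly. Each available edge is replaced by a few arcs, and an optimal branching tells us which edges to buy. A factor of 2 is lost because the branching may pay for one edge twice. We study whether this loss can be avoided by using more auxiliary vertices, more branchings, or matroids other than those that come from graphs.

**The Weighted Augmentation Problem:** We are given a graph $G_0$ on $n$ vertices and a set *Feasible* of additional edges, called *links*, with weights $w\ge0$. An *augmentation* is a set of links whose addition gives $G_0$ a prescribed edge or vertex connectivity. Let $C^*(w)$ be the least weight of an augmentation.

Khuller and Thurimella [KT93] give four algorithms with factor 2. They increase edge connectivity from 1 to 2, vertex connectivity from 1 to 2, edge connectivity to any $k$, and edge connectivity from $k$ to $k+1$ for odd $k$. The third computes $k$ disjoint branchings, and the others compute one. In each case the auxiliary digraph does not depend on $w$, and the analysis shows that the weight of the optimal branchings lies between $C^*(w)$ and $2C^*(w)$.

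**Our Results:** We allow any composition of such steps. A *branching circuit of width* $t$ has gates for up to $t$ disjoint branchings in arbitrary digraphs, and for minimum weight bases in arbitrary matroids. It may depend on $G_0$ and *Feasible* in any way.

1. For $1\le k\le n/2$ there is an instance of increasing connectivity from $k$ to $k+1$ on which approximating $C^*$ within $2-\varepsilon$ requires size $N=2^{\Omega(\varepsilon^2n/t^2)}$. The same instance serves for edge and for vertex connectivity. If arcs may carry multiples of $1/K$ of a link's weight, the bound is $2^{\Omega(\varepsilon^2n/(t^2K^6))}$ (Theorem 5.2).

2. Suppose the circuit never underestimates $C^*$ and charges the back edges of this instance only once, as in [KT93]. If $t^2\log N=o(n)$, then for some weights every augmentation contained in the selected links weighs at least $(2-o(1))C^*$ (Theorem 5.3). So discarding repeated or redundant links does not help.

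3. For edge connectivity from $k$ to $k+1$, one branching gives the factor 2 whether $k$ is odd or even (Theorem 6.1). For edge connectivity of trees and $\varepsilon\le1/6$, width 1 and size $n^{O(1/\varepsilon+\varepsilon^2n)}$ give the factor $2-\varepsilon$ (Theorem 7.2). Thus for $t=1$ and $n^{-1/3}\le\varepsilon\le1/6$, our exponent for trees is optimal up to a factor $O(\log n)$.

**Significance of the Results:** The factor 2 was known to be tight for particular algorithms [FJ81, KT93]. We show that it is tight for the method. Khuller and Thurimella ask what else matroid algorithms can contribute to approximation. Our answer for circuits is that optimizing over one matroid at a time gains nothing here, and neither does the special case of matroid intersection that they use, when the number of branchings is bounded.

The hard instance is a bipartite edge cover problem, which general matroid intersection solves exactly. So the result separates these tools, and is not a hardness result for polynomial time. It does not cover local search, LP rounding, or the strategy of first finding a spanning tree and then building a digraph from it.

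**Previous Work:** The use of branchings for augmentation goes back to Frederickson and JáJá [FJ81]. Their edge connectivity algorithm for connected graphs takes minima of link weights and then computes a branching, so it is also a circuit.

Adaptive algorithms now do better. Traub and Zenklusen obtain $1.5+\varepsilon$ for trees [TZ25] and for increasing edge connectivity by one [TZ23]. Cohen-Addad, Drygala, Klein and Svensson obtain 1.49 for trees [CDKS26]. The integrality gap of the cut LP for trees lies between $3/2$ [CKKK08] and 1.86 [ABM26]. Hence this small linear program is more accurate in the worst case than every circuit of bounded width and size $2^{o(n)}$.

Tree augmentation is APX-hard [KKL04]. A threshold of 2 is known in the unrelated model of one-pass streaming [JKMV24].

**Related Work:** Circuits with only $\min$ and $+$ gates model pure dynamic programming. Jerrum and Snir [JS82] proved exponential lower bounds for them, and Jukna and Seiwert [JS20] proved bounds for approximation. Fiorini and Pashkovich [FP15] showed that exact shortest path formulations of bipartite perfect matching have exponential size, and proposed separating the other standard modeling tools. Hertrich and Stargalla [HS26] proved lower bounds for exact computation with arbitrary positive scalar multiplications, which we allow only through the parameter $K$.

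These bounds do not apply to our circuits. A single branching gate requires exponentially many $\min$ and $+$ gates [JS82], and most matroid gates require that many even for approximation [JS20].

From [JS82, FP15] we take the idea of labeling each intermediate result by how often it must cover each vertex, and then counting the matchings consistent with a few labels. Inside a branching gate there are no intermediate results to label. The main new step is Lemma 3.3, which shows that a few arcs of a branching restrict which dual cuts can be served by a common arc.

## 2 Preliminaries

A *branching* of a rooted digraph is a spanning tree directed away from the root. A *cut* is a nonempty vertex set that avoids the root. An arc $x\to y$ *enters* a cut $S$ if $x\notin S$ and $y\in S$. Logarithms are to base 2. We assume that *Feasible* is an augmentation and has no parallel links.

A *branching circuit* is an acyclic network of gates and wires with one output gate. An input gate has the value 0 or the value $w_e$ for a link $e$. Every other gate has a nonempty family of *allowed* sets of incoming wires, and its value is the least total value of an allowed set. There are two kinds of such gates.

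- In a *matroid gate*, the allowed sets are the bases of a matroid on the wires. Sums and minima are special cases.
- In a *$j$-fold branching gate*, the wires are the arcs of a rooted digraph. The allowed sets are the unions of $j$ arc-disjoint branchings.

The *size* $N$ is the number of gates and wires. The circuit has *width* $t\ge1$ if $j\le t$ in every branching gate. By Edmonds' theorem [Ed73], a $j$-fold gate computes the cheapest subgraph with $j$ arc-disjoint paths from the root to every vertex. Each of the four algorithms of [KT93] is one branching gate, preceded by minima where parallel links are merged.

Let $f(w)$ be the output value and $K$ a positive integer. The circuit has *factor $\alpha$ at scale $K$* if
$$K\,C^*(w)\le f(w)\le \alpha K\,C^*(w)\qquad\text{for all }w\ge0 .$$
When no scale is mentioned, $K=1$. A construction whose arcs carry multiples of $w_e/K$ is a circuit at scale $K$.

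A *trace* of a gate is a rooted tree defined recursively. The trace of an input gate is a single leaf. For any other gate, choose an allowed set, and below each chosen wire attach a trace of the gate feeding it. The value of a gate is the least total weight of the leaves in one of its traces. A trace of the circuit is a trace of its output gate. The links *selected* by the circuit are those at the leaves of an optimal trace.

We use one instance $H(n,k)$, defined for $n\ge40$ and $1\le k\le n/2$. Let $p=\lfloor (n-k)/4\rfloor\ge n/10$.

- The graph $G_0$ has two sets $P_1,P_2$ of $p$ *terminals* each, and a clique on the other $n-2p\ge 2p+k$ vertices.
- The clique contains a vertex $r$, a set of $k-1$ *shared* vertices, and a vertex $\pi(v)$ for each terminal $v$, all distinct. Terminal $v$ is adjacent to $\pi(v)$ and to the shared vertices.
- *Feasible* consists of the *cross links* $(u,v)$ with $u\in P_1$ and $v\in P_2$, and the *back links* $(v,r)$ for all terminals $v$.

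Clearly $G_0$ is $k$-vertex connected.

**Lemma 2.1** *For a set $F$ of links of $H(n,k)$, the following are equivalent: $G_0+F$ is $(k+1)$-vertex connected; $G_0+F$ is $(k+1)$-edge connected; $F$ touches every terminal.*

**Proof:** The first condition implies the second. The second implies the third, because terminals have degree $k$ in $G_0$. Assume the third, and delete $k$ vertices. Part of the clique survives. A surviving terminal $v$ has a neighbor in that part, unless the deleted set is exactly its neighborhood in $G_0$. In that case its link leads to $r$, or to a terminal $u$ such that $u$ and $\pi(u)$ survive. □

**Observation 2.2** *A lower bound on circuit size for $H(n,k)$ remains valid if edges are moved from $G_0$ to Feasible.*

Indeed, we can replace the inputs for these edges by 0. In particular, we may take $G_0$ to be a spanning tree, or to have no edges.

## 3 Locating Shared Arcs in a Single Gate

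To beat the factor 2, a circuit must often let one payment serve two terminals. We will show that the pairs served in this way lie in a sparse graph that has a short description. A random matching has few edges in any such graph. This section provides the tools for one gate, starting with a standard separator lemma.

**Lemma 3.1** *Let a rooted tree have nonnegative node weights of total $\Omega$, and let $L>0$. There is a set $Z$ of at most $1+2\Omega/L$ nodes, containing the root and closed under least common ancestors, whose deletion leaves components of weight at most $L$. Each component has one parent in $Z$ and at most one child in $Z$. Every nonroot node of $Z$ has a subtree of weight more than $L$.*

**Proof:** Repeatedly choose a lowest node whose remaining subtree weighs more than $L$, and remove that subtree. At most $\Omega/L$ nodes are chosen. Adding their least common ancestors at most doubles this number. Finally add the root. If a component had two children in $Z$, their least common ancestor would lie in the component, which is impossible. □

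We use the following form of the total dual integrality of the system $0\le x\le1$, $x(\text{arcs entering }S)\ge j$ for all cuts $S$ ([Fr79]; see [Sc03, Chapter 53]). Suppose a digraph has $j$ disjoint branchings and nonnegative integer arc weights $c$. Then the least weight of a union of $j$ disjoint branchings is
$$d=\max\Big(j\ell-\sum_a\max\{0,\lambda(a)-c(a)\}\Big). \tag{1}$$
The maximum is over lists $S_1,\dots,S_\ell$ of cuts, with repetitions allowed, and $\lambda(a)$ is the number of listed cuts that $a$ enters.

**Lemma 3.2** *In this setting there is a list of at most $d$ cuts with the following properties.*

*(a) Each listed cut is entered by at most $j-1$ arcs of weight zero.*

*(b) Every arc set that enters each listed cut at least $j$ times has weight at least $d$.*

**Proof:** Take a shortest list attaining (1). Call $a$ *overloaded* if $\lambda(a)>c(a)$. Deleting a cut $S$ from the list changes the objective by $-j$ plus the number of overloaded arcs entering $S$. This change is negative, so at most $j-1$ overloaded arcs enter $S$. Every arc of weight zero that enters $S$ is overloaded, which gives (a).

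The sum in (1) is at most the sum of $\lambda(a)$ over overloaded arcs, and hence at most $(j-1)\ell$. Therefore $d\ge\ell$.

For a set $R$ as in (b),
$$c(R)\ge\sum_{a\in R}\lambda(a)-\sum_a\max\{0,\lambda(a)-c(a)\}\ge d. \qquad\square$$

The next procedure sees only a few arcs of a branching. It lists pairs of cuts that might be served by the same arc. Ties are broken by index, and if fewer indices qualify than a step asks for, all of them are taken.

**Algorithm** *Find Candidates*
**Input:** A rooted digraph, cuts $S_1,\dots,S_\ell$, positive integers $h,L$, and a sequence $\sigma=(b_1,b_2,\dots)$ of arcs.
**Output:** A graph $J(\sigma)$ on $\{1,\dots,\ell\}$ with at most $hL\ell$ edges.

(1) Let $z_0$ be the root and $z_q$ the head of $b_q$. Let $\tau(i)$ be the least $q$ with $z_q\in S_i$, or $\infty$ if there is none.

(2) For each $i$ such that $\tau(i)=q<\infty$ and $b_q$ does not enter $S_i$: join $i$ to $L$ other indices $i'$ such that $\tau(i')=q$ and $b_q$ does not enter $S_{i'}$.

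(3) For each $i$ with $\tau(i)=\infty$: among the other indices $i'$ with $S_{i'}\cap S_i\ne\emptyset$, join $i$ to the $hL$ with the largest values $\tau(i')$.

**Lemma 3.3** *Let $T$ be a branching that enters each $S_i$ at most $h$ times. There is a sequence $\sigma$ of at most $2h\ell/L$ arcs of $T$, and for each $i$ a "principal" arc $a_i\in T$ entering $S_i$, with the following property. If $a_i=a_{i'}$ and $i\ne i'$, then this arc is in $\sigma$, or $(i,i')$ is an edge of $J(\sigma)$.*

**Proof:** Give each nonroot vertex a weight equal to the number of the cuts that its incoming arc in $T$ enters. The total is at most $h\ell$. Take $Z$ from Lemma 3.1. Let $\sigma$ list the arcs of $T$ into the nonroot vertices of $Z$, with ancestors before descendants.

Say that a cut *starts* in a component $C$ of $T-Z$ if it is entered by an arc of $T$ whose head is in $C$. At most $L$ cuts start in $C$. A cut that meets $C$ and misses the parent of $C$ starts in $C$.

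We choose the principal arcs as follows.

- If $\tau(i)=q<\infty$, let $a_i$ be the last arc entering $S_i$ on the tree path from the root to $z_q$. The earlier vertices of $Z$ on this path are not in $S_i$. So either $b_q$ enters $S_i$ and $a_i=b_q$, or the head of $a_i$ lies in the component whose child is $z_q$.
- If $\tau(i)=\infty$, then $S_i$ starts in every component that it meets, so it meets at most $h$ components. Among them take one whose parent has the largest index. Let $a_i$ be an arc of $T$ entering $S_i$ whose head is in that component.

Now suppose that $a_i=a_{i'}\notin\sigma$, and let $C$ be the component containing its head.

*Case 1: $\tau(i)$ and $\tau(i')$ are finite.* Both equal the index $q$ of the unique child of $C$, and $b_q$ enters neither cut. Every cut that qualifies in Step (2) for this $q$ starts in $C$. There are at most $L$ of them, so $i$ is joined to $i'$.

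*Case 2: one of them, say $\tau(i)$, is infinite.* Let $z_q$ be the parent of $C$. The value $\tau(i')$ is infinite or is the index of the child of $C$, so $\tau(i')>q$.

Consider any cut $S_{i''}$ that meets $S_i$ and has $\tau(i'')>q$. It meets $S_i$ in some component $C'$. By the choice of $C$, the parent of $C'$ has index at most $q$, so it is not in $S_{i''}$. Thus $S_{i''}$ starts in one of the at most $h$ components met by $S_i$. There are at most $hL$ such cuts. Step (3) therefore joins $i$ to all of them other than itself, including $i'$. □

For matroid gates the following inequality is enough. Let $\mu(c)$ denote the least weight of a base under nonnegative integer weights $c$.

**Lemma 3.4** *If some base has no element on which both $c$ and $c'$ are positive, then $\mu(\max\{c,c'\})\ge\mu(c)+\mu(c')$.*

**Proof:** Let $R$ be the rank of the matroid. For $i\ge1$ put $X_i=\{a:c(a)<i\}$ and $X_i'=\{a:c'(a)<i\}$. The greedy algorithm gives $\mu(c)=\sum_{i\ge1}(R-\operatorname{rank}X_i)$. The set $X_i\cup X_i'$ contains a base, so submodularity gives
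$$R-\operatorname{rank}(X_i\cap X_i')\ge(R-\operatorname{rank}X_i)+(R-\operatorname{rank}X_i').$$
Sum over $i$. □

## 4 Locating Shared Links in a Circuit

Fix a circuit for $H(n,k)$ of size $N$ and width $t$ that satisfies $f\ge KC^*$. Put $Q=tK^3$.

A leaf of a trace *touches* a terminal $v$ if it is labeled by a link incident with $v$. The *demand* $d_g(v)$ of a gate $g$ is the least number of leaves touching $v$ in a trace of $g$. Equivalently, it is the value of $g$ when the links at $v$ have weight 1 and all others have weight 0. By Lemma 2.1, the output gate has demand at least $K$ for every terminal.

A wire has the demand of the gate feeding it, and a node of a trace has the demand of its gate. For every branching gate $g$ and terminal $v$, fix a list $\mathcal S_g(v)$ given by Lemma 3.2 for the arc weights $d_a(v)$.

Two terminals form a *cheap pair* in a trace if fewer than $2K$ leaves touch at least one of them.

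Let $2\le L\le s$ be integers, and let $W$ be a set of $2s$ terminals. Consider a trace in which each $v\in W$ is touched by fewer than $2K$ leaves. Give each leaf a weight equal to the number of terminals of $W$ that it touches. The total is at most $4Ks$. Lemma 3.1 gives a set $Z$ of at most $9Ks/L$ nodes of the trace, none of which is an input.

A wire chosen at $z\in Z$ is *heavy* if the subtree below it contains a node of $Z$, and *light* otherwise. The subtree below a heavy wire has a unique highest node $y\in Z$, and we denote the wire by $a(y)$. The leaves are partitioned into *zones* of two types:

- the leaves below one light wire;
- for a nonroot $y\in Z$, the leaves below $a(y)$ but not below $y$.

Call two terminals of $W$ *close* if some zone touches both. Each zone lies in one component left by deleting $Z$, so it has weight at most $L$. This gives the following.

**Observation 4.1** *There are at most $2KsL$ close pairs.*

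For $z\in Z$ and nonroot $y\in Z$, define
$$\rho_z(v)=d_z(v)-\sum_{a\text{ heavy at }z}d_a(v),\qquad \delta_y(v)=d_{a(y)}(v)-d_y(v).$$
These quantities telescope to the demand of the root, so
$$\sum_z\rho_z(v)+\sum_y\delta_y(v)\ge K. \tag{2}$$
The wires chosen at $z$ form an allowed set, so
$$\sum_{a\text{ light at }z}d_a(v)\ge\rho_z(v). \tag{3}$$

Let $W_z=\{v\in W:\rho_z(v)>0\}$. By (3), each member of $W_z$ is touched by a leaf below a light wire of $z$. Hence
$$\sum_z|W_z|\le4Ks. \tag{4}$$

**Observation 4.2** *At least $\delta_y(v)$ leaves in the zone of $y$ touch $v$.*

To see this, replace the subtree at $y$ by one in which exactly $d_y(v)$ leaves touch $v$. At least $d_{a(y)}(v)$ leaves below $a(y)$ must still touch $v$.

**Lemma 4.3** *If $u,v\in W$ form a cheap pair, then one of the following holds.*

*(I) For some $y$, both $\delta_y(u)$ and $\delta_y(v)$ are positive.*

*(II) For some $z$ with $u,v\in W_z$,*
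$$\sum_{a\text{ light at }z}\max\{d_a(u),d_a(v)\}<\rho_z(u)+\rho_z(v).$$

**Proof:** By (3), the inequality in (II) already implies $u,v\in W_z$. Suppose that both statements fail, and count the leaves touching $u$ or $v$.

The zone of $y$ has at least $\delta_y(u)+\delta_y(v)$ of them, by Observation 4.2 and because one of the two terms is nonpositive. At least $\rho_z(u)+\rho_z(v)$ of them lie below the light wires of $z$. By (2) the total is at least $2K$, a contradiction. □

We now describe the trace by a short *record*.

Suppose that $z\in Z$ is an occurrence of a $j$-fold branching gate $g$. Split its chosen wires into branchings $T_1,\dots,T_j$. Let $v\in W_z$ and $S\in\mathcal S_g(v)$. At most $2K-1$ chosen arcs have positive demand for $v$, and at most $j-1$ arcs of demand zero enter $S$. Every branching enters $S$, so each $T_i$ enters it fewer than $2K$ times.

The list $\mathcal S_g(v)$ has at most $d_g(v)<2K$ members. Concatenate these lists over $v\in W_z$ in a fixed order. Apply Lemma 3.3 to each $T_i$, with $h=2K$ and $\ell\le2K|W_z|$. This gives principal arcs and a sequence $\sigma_{z,i}$.

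For each $z\in Z$, the record lists its gate, the wire $a(z)$, its heavy wires, and the sequences $\sigma_{z,i}$ if there are any. A separator symbol ends each list of variable length, and stands in for $a(z)$ at the root. By (4), the number of symbols is at most
$$(t+4)|Z|+\sum_z t\cdot\frac{8K^2|W_z|}{L}\le\frac{45tKs}{L}+\frac{32Qs}{L}\le\frac{77Qs}{L}. \tag{5}$$

The circuit, the set $W$ and the record determine all $\rho_z$, $\delta_y$ and $W_z$. So the following procedure does not need the trace.

**Algorithm** *Decode*
**Input:** The circuit, $K$, $L$, $W$, and a record.
**Output:** A graph on $W$.

(1) Join every pair that satisfies (I).

(2) For each $z$ with a matroid gate, contract its heavy wires. Let $\mu$ refer to the contracted matroid, and put $c_v(a)=d_a(v)$. Join $u,v\in W_z$ if $\mu(\max\{c_u,c_v\})<\mu(c_u)+\mu(c_v)$.

(3) For each $z$ with a branching gate and each $i$, join $u,v\in W_z$ if

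&emsp;(a) $J(\sigma_{z,i})$ joins a cut in the list of $u$ to a cut in the list of $v$, or

&emsp;(b) some arc of $\sigma_{z,i}$ is not heavy at $z$ and has positive demand for both $u$ and $v$.

**Lemma 4.4** *The output contains every cheap pair in $W$.*

**Proof:** Step (1) handles (I). Suppose that (II) holds at $z$.

*Case 1: $z$ has a matroid gate.* The light wires form a base of the contraction, so $\mu(\max\{c_u,c_v\})$ is at most the left side of (II). Any base of the contraction, together with the heavy wires, is a base of the original matroid. Thus $\mu(c_u)\ge\rho_z(u)$ and $\mu(c_v)\ge\rho_z(v)$, and Step (2) joins the pair.

*Case 2: $z$ has a $j$-fold branching gate $g$.* Collect the principal arcs of the cuts of $\mathcal S_g(v)$ in all $j$ branchings. This set enters each of those cuts at least $j$ times. By Lemma 3.2(b), its total demand for $v$ is at least $d_z(v)$.

Let $R_v$ consist of the light arcs in this set that have positive demand for $v$. Then $\sum_{a\in R_v}d_a(v)\ge\rho_z(v)$. Define $R_u$ in the same way. If $R_u$ and $R_v$ were disjoint, (II) would fail.

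So they have a common arc. It lies in exactly one $T_i$, where it is principal for a cut of $u$ and for a cut of $v$. By Lemma 3.3, Step (3) joins the pair. □

**Lemma 4.5** *The output has at most $18QsL$ edges.*

**Proof:** Pairs joined in Step (1) are close by Observation 4.2. For a pair joined in Step (2), apply Lemma 3.4 to the base of light wires. Some light wire has positive demand for both terminals, so the pair is close. Pairs joined in Step (3b) are close as well. These steps give at most $2KsL$ edges.

By (4), Step (3a) gives at most $\sum_z t\cdot 2KL\cdot2K|W_z|\le16QsL$ edges. □

**Theorem 4.6** *Let $2\le L\le s$. For each set $W$ of $2s$ terminals there is a collection of at most $(N+2)^{77Qs/L}$ graphs on $W$, each with at most $18QsL$ edges, with the following property. If each terminal of $W$ is touched by fewer than $2K$ leaves of a trace, then one of these graphs contains all cheap pairs of that trace within $W$.*

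**Proof:** Take the outputs of *Decode* on the records of all such traces. Records are strings over $N+1$ symbols, and their length is bounded by (5). Apply Lemmas 4.4 and 4.5. □

## 5 Increasing Connectivity from $k$ to $k+1$: Lower Bounds

Keep the circuit of Section 4, and set
$$s=\Big\lceil400\,Q\sqrt{p\log(N+2)}\Big\rceil .$$

**Lemma 5.1** *There is a perfect matching $M$ between $P_1$ and $P_2$ such that, in every trace, fewer than $s$ pairs of $M$ are cheap.*

**Proof:** We may assume $s\le p$, and then $\log(N+2)\le p$. Put $L=\lceil77Q\log(N+2)\rceil$. Then $2\le L\le78Q\log(N+2)\le s$, and each collection in Theorem 4.6 has at most $2^s$ graphs.

Choose $M$ uniformly at random. Suppose that $s$ of its pairs are cheap in some trace, and let $W$ be their endpoints. Then $M$ has $s$ edges in one of the graphs for $W$.

There are $\binom ps^2$ choices of $W$. Any given $s$ edges lie in $M$ with probability at most $(p-s)!/p!=1/\big(s!\binom ps\big)$. So the probability of failure is at most
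$$\binom ps\,2^s\binom{18QsL}{s}\frac1{s!}\le\Big(\frac{ep}{s}\cdot2\cdot18eQL\cdot\frac es\Big)^s\le\Big(\frac{57000\,Q^2p\log(N+2)}{s^2}\Big)^s<1.\qquad\square$$

**Theorem 5.2** *Let $n\ge40$, $1\le k\le n/2$ and $\varepsilon>0$. Suppose a branching circuit of size $N$ and width $t$ has factor $2-\varepsilon$ at scale $K$ for increasing the edge or vertex connectivity of $H(n,k)$ to $k+1$. Then*
$$\log(N+2)\ \ge\ \frac{\varepsilon^2n}{2\cdot10^6\,t^2K^6}.$$
*For $k=1$ the same bound holds for an instance in which $G_0$ is a tree.*

**Proof:** Take $M$ from Lemma 5.1. Give its links weight 1 and all other links weight $2Kp$. Then $C^*(w)=p$ and $f(w)\le(2-\varepsilon)Kp$, so an optimal trace uses only links of $M$.

Every link of $M$ occurs at least $K$ times in this trace. It occurs at least $2K$ times unless its ends form a cheap pair. Hence at least $\varepsilon p$ pairs are cheap, and
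$$\varepsilon p\le s-1<400\,tK^3\sqrt{p\log(N+2)} .$$
Now use $p\ge n/10$. The last statement follows from Observation 2.2. □

The selected links can weigh less than $f(w)$, since a link used twice is bought once. We show next that this does not help, under one further assumption.

Say that a circuit *charges back links once* if $f(w)=2p$ when back links have weight 1 and cross links have weight $2p+1$. The constructions of [KT93] have this property. In the three that use one branching, a back link generates a single arc. In the remaining one, with root $r$, only its arc leaving $r$ is used.

**Theorem 5.3** *Suppose a circuit for $H(n,k)$ of size $N$ and width $t$ satisfies $f\ge C^*$ and charges back links once. There are weights $w$ such that, for every optimal trace, every augmentation contained in its links weighs at least*
$$\Big(2-O\big((t^2\log N/n)^{1/4}\big)\Big)\,C^*(w).$$

**Proof:** Take $K=1$, take $M$ from Lemma 5.1, and put $\eta=\sqrt{s/p}$. We prove the bound $(2-4\eta)C^*(w)$, so we may assume $\eta\le1/2$.

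Give weight 1 to the links of $M$, weight $1-\eta$ to back links, and weight $2p$ to the rest. Then $C^*(w)=p$. By assumption, some trace uses each back link once and no other link. An optimal trace therefore weighs at most $2(1-\eta)p$, and uses only back links and links of $M$.

Suppose it uses $m'$ distinct links of $M$. If a pair of $M$ is not cheap, the leaves touching it weigh at least $2(1-\eta)$, and at least $\eta$ more if the link of the pair is used. For a cheap pair they weigh 1, which falls short of the latter bound by less than 1. So the trace weighs at least $2(1-\eta)p+\eta m'-s$. It follows that $m'\le s/\eta=\eta p$.

For each of the other pairs, an augmentation within the selected links needs both back links. Its weight is at least $2(1-\eta)^2p\ge(2-4\eta)p$. □

Some restriction on the width is necessary. Let $m_v$ be the least weight of a link at $v$. On $H(n,k)$, the value $C^*$ is the cost of an optimal assignment with costs $\min\{w_{(u,v)},\,m_u+m_v\}$. This is the cost of $p$ arc-disjoint paths from a source to a sink. Adding $p$ free arcs from the sink to every other vertex turns it into a $p$-fold branching gate. So width $p$ and size $O(n^2)$ solve this instance exactly. We do not know whether $t^2$ can be replaced by $t$ in Theorem 5.2.

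## 6 Increasing Edge Connectivity from $k$ to $k+1$ with One Branching

In [KT93], one branching suffices for this problem when $k$ is odd. The following construction works for every $k\ge1$, so 2 is the exact threshold already at width 1. The underlying directed covering problem is due to Frank [Fr79], and the free arcs play the role of the shadows of links used in [TZ23]. We include the construction for completeness and make no claim of priority for it.

Let $G_0$ be $k$-edge connected, and fix a root $r$. Call a cut *tight* if exactly $k$ edges of $G_0$ leave it. By submodularity, two tight cuts that meet have a tight union and a tight intersection. A set of links is an augmentation exactly when it crosses every tight cut.

Build a digraph on the vertices of $G_0$ and one new vertex $x_e$ for each link $e$.

(1) For each link $e=(u,v)$, add $x_e\to u$ and $x_e\to v$, each of weight $w_e$.

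(2) For vertices $y,v$ of $G_0$, add a free arc $y\to v$ if every tight cut containing $v$ contains $y$.

(3) For a vertex $y$ of $G_0$, add a free arc $y\to x_e$ if every tight cut containing both ends of $e$ contains $y$.

**Theorem 6.1** *The minimum weight of a branching in this digraph lies between $C^*$ and $2C^*$.*

**Proof:** Extend a tight cut $X$ by the vertices $x_e$ of the links with both ends in $X$. No free arc enters the extended set. So every branching enters it by an arc whose link crosses $X$. This gives the lower bound.

For the upper bound, keep the free arcs and the arcs of an optimal augmentation $F$. Suppose that the set $Y$ of unreachable vertices of $G_0$ is nonempty. By (2), any $v\in Y$ lies in a tight cut, since otherwise $r\to v$ is an arc. The smallest such cut is contained in $Y$.

Let $X$ be a maximal tight cut contained in $Y$, and let $e\in F$ cross it. Then $x_e$ is unreachable. By (3), some tight cut contains both ends of $e$, and the smallest one is contained in $Y$. Its union with $X$ contradicts maximality.

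So $Y$ is empty, and each $x_e$ is reached from an end of $e$. The arcs kept weigh $2C^*$ and contain a branching. □

## 7 Increasing Edge Connectivity from 1 to 2 within $2-\varepsilon$

We now show that the exponent $\varepsilon^2n$ is nearly optimal. Let $G_0$ be a rooted tree. A link *covers* the edges of the tree path between its ends. Splitting this path at its highest vertex gives one or two *arms*, each with the weight of the link.

For a set $Y$ of tree edges, let $U(Y)$ be the least weight of a set of arms covering $Y$. One branching gate computes $U(Y)$, by the construction of [KT93]. Direct the tree edges upward at weight zero, direct the arms downward, and add a free downward arc for each tree edge outside $Y$.

The plan is to pay only once for a small share of the links, which we find by enumeration. Cutting the tree into pieces at the expense of a few links is in the spirit of [Ad19].

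**Algorithm** *Construct Circuit*
**Input:** A rooted tree $G_0$, a set *Feasible*, and an integer $b\ge1$.
**Output:** A branching circuit of width 1.

(1) Put $\beta=\lceil n/b\rceil$ and $q=\lceil\beta/b\rceil$. Partition the tree edges into at most $b$ connected *chunks*, each with at most $2\beta$ edges.

(2) Output the circuit for
$$f(w)=\min_{X,\Pi}\Big[w(X)+\sum_{J\in\Pi}\ \min_{X_J}\big(w(X_J)+U(Y_J)\big)\Big].$$
Here $X$ ranges over sets of at most $b$ links, and $\Pi$ over partitions of the chunks into groups of one or two. Each $X_J$ ranges over sets of at most $q$ links. The set $Y_J$ consists of the edges of group $J$ not covered by $X\cup X_J$.

For Step (1), take a lowest vertex with at least $\beta$ remaining edges below it. Collect its child branches until they have at least $\beta$ edges, remove them as a chunk, and repeat. Each branch has at most $\beta$ edges. Fewer than $b$ chunks are formed in this way, and any remaining edges form one more.

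**Lemma 7.1** *The circuit satisfies $C^*\le f\le\big(2-\frac1{6b}\big)C^*$.*

**Proof:** Every choice in the formula covers all tree edges and pays for each link that it uses. So $f\ge C^*$.

Let $F$ be an optimal augmentation. For the top vertex $z$ of each chunk, consider the arms of $F$ that contain the edge from $z$ to its parent. If there are any, put into $X$ the link of one that reaches highest.

The *home* of an arm is the chunk containing its lowest edge. An arm can leave its home only through the top vertex, so $X$ covers all its edges outside its home. Assign each edge not covered by $X$ to an arm of $F$ that contains it, and call the arms receiving an edge *active*. Each chunk is the home of at most $2\beta$ active arms, and no link of $X$ has an active arm.

Call a link *double* if it has two active arms. For each unordered pair of homes, possibly equal, divide the double links with those homes into bundles of $q$ links and at most one smaller bundle. Each chunk takes part in at most $2\beta/q+b\le3b$ bundles. We can therefore color the bundles greedily with $6b$ colors, so that bundles of one color share no chunk.

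The heaviest color class has at least a $1/(6b)$ fraction of the weight of the double links. For each of its bundles, let the homes form a group $J$, and let $X_J$ be the bundle. The other chunks form single groups with $X_J=\emptyset$.

Cover $Y_J$ by the active arms with home in $J$ whose links are not in $X_J$. Then only the double links outside the chosen class are paid for twice. Every other link of $F$ is paid for at most once. □

**Theorem 7.2** *Let $0<\varepsilon\le1/6$. For every tree on $n$ vertices and every set Feasible, there is a branching circuit of width 1 and size $n^{O(1/\varepsilon+\varepsilon^2n)}$ that has factor $2-\varepsilon$ for increasing the edge connectivity to 2.*

**Proof:** Apply Lemma 7.1 with $b=\lfloor1/(6\varepsilon)\rfloor$. Then $q=O(1+\varepsilon^2n)$. There are $n^{O(b)}$ choices of $(X,\Pi)$ and $n^{O(q)}$ choices of each $X_J$, and each gate $U(Y_J)$ has size $O(n^2)$. □
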